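# Agnostic Learning of Polynomials with Local Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership query is $q$-local if it differs from a training example in at most $q$ coordinates. We show that, under the uniform distribution, constant $q$ suffices to learn low degree polynomials agnostically. Fix a prime $p$, a degree $d<p$ and an accuracy. Given an arbitrary bounded function on $\mathbb F_p^n$ that correlates with a polynomial of degree $d$, our algorithm finds a correlated polynomial in polynomial time. It reads only Hamming balls of constant radius around $O(\log n)$ random examples.

This is a Goldreich–Levin theorem of every degree. The earlier theorems of this kind that we know use unrestricted queries and stop at degree three. On the boolean cube our result covers quadratics, and block-multiaffine polynomials of every degree. For parities we show that radius $1$ is enough.

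## 1 Introduction

An expert who has labelled a record can usually say what would happen if one entry were changed. She is less likely to make sense of a record obtained by adding several others together. Yet some of the strongest query algorithms ask for exactly this. The Goldreich–Levin algorithm [11] finds a parity correlated with an arbitrary function by querying sums of random points. Its quadratic and cubic successors [24, 19] query the vertices of random parallelepipeds.

Awasthi, Feldman and Kanade [1] introduced *local* membership queries to model the first kind of question. Bary-Weisberg, Daniely and Shalev-Shwartz [2] showed that such queries are often useless in the distribution free setting. They also showed that $1$-local queries help when the target is a DNF with "evident examples", and asked for weaker assumptions under which local changes are informative.

We fix the uniform distribution and make no assumption on the target. We prove the following.

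- **Polynomials of every degree.** For fixed $d<p$ and $\epsilon$, polynomials of degree $d$ over $\mathbb F_p$ are agnostically learnable in polynomial time with $O(1)$-local queries. So are arbitrary functions of a bounded number of such polynomials (Theorem 6.1 and Corollary 6.2). For $d\ge4$ we know of no earlier algorithm, even with unrestricted queries.
- **The boolean cube.** The same holds over $\mathbb F_2$ for quadratics, and for polynomials that are affine in each of $d$ given blocks of variables. Parities of any size are agnostically learnable with $1$-local queries in time $n^{O(1/\epsilon^2)}$ (Theorem 4.1).
- **A gluing theorem.** Suppose we are given, for every small subtensor of an unknown tensor, a short list containing a low rank perturbation of it. Then the whole tensor can be list-recovered up to bounded rank in polynomial time (Theorem 5.3). The perturbations may be unrelated to each other.

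The restriction on the distribution cannot simply be dropped, since queries do not help distribution free agnostic learning [8]. Likewise, constant radius together with time $\mathrm{poly}(n,1/\epsilon)$ would give an algorithm that uses no queries [1]. Our results do fall short in two respects. They do not cover general polynomials of degree $d\ge p$, apart from $d=p=2$. Also, the radius and the exponent in Theorem 6.1 come from a regularity argument and are very large.

## 2 Previous Work

**Membership queries.** The linear case is due to Goldreich and Levin [11], and was brought to learning theory by Kushilevitz and Mansour [20]. Tulsiani and Wolf [24] treated quadratics, and Briët and Castro-Silva [7] gave a near optimal algorithm for them. Kim, Li and Tidor [19] treated cubics. In higher degrees, algorithms are known within the list decoding radius (e.g., [12, 13]), and when the target is itself a polynomial of bounded degree [4]. We allow an arbitrary target and an arbitrarily small constant correlation.

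**Local membership queries.** Awasthi et al. [1] observed that $1$-local queries suffice for parities with *random* noise, and asked whether any interesting class can be learned agnostically in their model. Jackson and Wimmer [15] find correlated parities from a random walk in time $n^{O(\log(1/\epsilon))}$, by a method that corresponds to radius $O(\log(1/\epsilon))$. From independent examples alone, the best known time is $2^{O(n/\log n)}$ [6, 10].

**Tools.** We use two published theorems on tensors, stated as Facts 5.1 and 5.2. Several ideas are also borrowed. Enumerating a Sauer–Shelah family from excluded patterns is familiar from the study of approximable sets [3]. Adding one coordinate at a time and then shrinking the error follows the pattern of [12] and of iterative compression [22]. Our regularization follows Green and Tao [14], and the last step is agnostic boosting [9, 17].

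## 3 Setting

Fix a prime $p$, and write $\mathbb F=\mathbb F_p$ and $e(t)=\exp(2\pi it/p)$. The instance space is $\mathbb F^n$ with the Hamming distance, and all expectations are uniform. An algorithm has *$q$-local access* to a function $f$ if it can draw uniform examples $x$ and evaluate $f$ at any point within distance $q$ of one of them.

**Definition 3.1.** An algorithm *agnostically learns* a class $\mathcal H$ to accuracy $\epsilon$ with $q$-local queries if the following holds for every $h^\star:\mathbb F^n\to\{\pm1\}$. Given $q$-local access to $h^\star$, with probability at least $3/4$ it returns $\hat h$ with
$$\Pr[\hat h\ne h^\star]\le\min_{h\in\mathcal H}\Pr[h\ne h^\star]+\epsilon .$$
The hypothesis $\hat h$ must be evaluable without queries, within the time bound of the algorithm.

The *correlation* of $f:\mathbb F^n\to\mathbb C$ with a polynomial $P$ is $|\mathbb E\,f(x)e(-P(x))|$. Let $\Delta_hf(x)=f(x+h)\overline{f(x)}$. For a subspace $V$ we have
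$$\mathbb E_{x,\,h\in V}\Delta_hf(x)=\mathbb E_x\big|\mathbb E_{v\in V}f(x+v)\big|^2\ge|\mathbb Ef|^2 .$$
By induction and convexity, for any subspaces $V_1,\dots,V_k$,
$$\mathbb E_{x,\,h_1\in V_1,\dots,h_k\in V_k}\,\Delta_{h_1}\cdots\Delta_{h_k}f(x)\ \ge\ |\mathbb Ef|^{2^k}.\tag{1}$$

A quantity is *bounded* if it has an upper bound independent of $n$ and of the input. An object can be *computed with advice* if a deterministic polynomial time algorithm outputs it when given a suitable string of $O(\log n)$ bits. The string may depend on unknown objects. Trying all strings, with a time limit, gives a polynomial size list that contains the object.

## 4 Learning Parities with 1-Local Queries

In this section $p=2$, $\chi_a(x)=(-1)^{a\cdot x}$ and $\hat f(a)=\mathbb E f\chi_a$.

**Theorem 4.1.** Let $q\ge1$, $0<\epsilon<1$ and $N=\lceil q(4/\epsilon^2)^{1/q}\rceil$. Given $q$-local access to $f:\mathbb F_2^n\to[-1,1]$, one can compute in time $n^{O(N)}$ a list that, with probability $0.9$, contains every $a$ with $|\hat f(a)|\ge\epsilon$. Parities are agnostically learnable to accuracy $\epsilon$ within the same bounds.

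**Idea.** We do not try to determine any coordinate of $a$. We only rule out one pattern on each set of $N$ coordinates. Few vectors avoid all these patterns.

**Proof.** Draw examples $x_1,\dots,x_m$, where $m=O(q\log(n/\epsilon)/\epsilon^2)$. For $B\subseteq[n]$ of size $N$ and $b\in\mathbb F_2^B$ let
$$S_B(b)=\frac1m\sum_{t=1}^m\Big(\mathbb E_v\,\chi_b(v)f(x_t+v)\Big)^2,$$
where $v$ ranges over the vectors of weight $q$ supported on $B$. Let $b_B$ minimize $S_B$. By orthogonality, the average of $S_B$ over $b$ is at most $1/\binom Nq\le\epsilon^2/4$. Hence $S_B(b_B)\le\epsilon^2/4$.

At most $\epsilon^{-2}$ vectors $a$ have $|\hat f(a)|\ge\epsilon$. By Hoeffding's bound, with probability $0.9$, the mean of $(f\chi_a)(x_t+v)$ over $t$ is within $\epsilon/4$ of $\hat f(a)$ for all such $a$ and all $v$ of weight $q$. In this event Cauchy–Schwarz gives
$$S_B(a|_B)\ge\Big(\frac1m\sum_t\mathbb E_v\,(f\chi_a)(x_t+v)\Big)^2\ge\frac{9\epsilon^2}{16}.$$
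So $a|_B\ne b_B$ for every $B$.

Let $\Lambda_i$ consist of the $b\in\mathbb F_2^i$ with $b|_B\neq b_B$ for all $B\subseteq[i]$ of size $N$. It shatters no set of size $N$, so $|\Lambda_i|\le(n+1)^N$ by the Sauer–Shelah lemma. Each member of $\Lambda_i$ extends a member of $\Lambda_{i-1}$. We can therefore compute $\Lambda_n$ in time $n^{O(N)}$, noting that $\epsilon^{-2}\le 2^N$.

To learn, use fresh examples to select the best of the functions $\pm\chi_a$, $a\in\Lambda_n\cup\{0\}$, to within error $\epsilon/2$. A parity outside the list has error at least $(1-\epsilon)/2$, while one of the constants has error at most $1/2$. $\square$

For $\epsilon=n^{-c}$ and constant $q$, the running time is $2^{O(n^{2c/q}\log n)}$. For $q=\lceil\log_2(4/\epsilon^2)\rceil$ we recover the bound of [15].

## 5 Gluing Tensors

In higher degrees we cannot list all correlated polynomials. For example, the constant function correlates with every product of two linear forms. We must therefore work modulo low rank.

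A *tensor of type $J$* on a set $K\subseteq[n]$ is a multilinear form in vector variables $z_j\in\mathbb F^K$, $j\in J$. Its *order* is $|J|\ge1$, and a *$k$-tensor* is a tensor of type $[k]$. We write $T|_K$ for the restriction of $T$ to vectors supported on $K$.

The *rank* (partition rank) of $T$ is the least $r$ such that $T=\sum_{l\le r}A_lA_l'$, where for each $l$ the types of $A_l$ and $A'_l$ partition $J$. In particular, a nonzero tensor of order $1$ has infinite rank. The *distance* between two tensors is the rank of their difference, and is infinite if their types differ. It obeys the triangle inequality and does not increase under restriction. The *bias* of $T$ is $\mathbb E\,e(T)\in[0,1]$.

Both of the following facts are trivial for order $1$.

**Fact 5.1** ([5, 16, 21]). For all $k$ and $\beta>0$ there is $r$ such that every tensor of order at most $k$ and bias at least $\beta$ has rank at most $r$.

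**Fact 5.2** (Karam [18]). For all $k,r$ there are $s,R$ with the following property. If $T$ has order at most $k$, and $T|_K$ has rank at most $r$ whenever $|K|\le s$, then $T$ has rank at most $R$.

An *$(s,L)$-system* assigns to each $K\subseteq[n]$ with $|K|\le s$ a list $\mathcal L_K$ of at most $L$ tensors on $K$. We call these sets *windows*. A tensor $T$ *$r$-fits at $K$* if $T|_K$ is within distance $r$ of a member of $\mathcal L_K$. It *$r$-fits the system* if it does so at every window.

**Theorem 5.3.** For all $k,r,L$ there are $s,R$ and a deterministic polynomial time algorithm with the following guarantee. Given an $(s,L)$-system, it outputs at most $L$ tensors, and every $k$-tensor that $r$-fits the system is within distance $R$ of one of them.

**Idea.** We add the coordinates one at a time. Each coordinate increases the error by rank at most $k$, so it is enough to reduce an error of any bounded rank to a fixed rank. An error of bounded rank is built from a few tensors of lower order. If the local lists expose one of these, we recover it by induction. If they expose none, we show that the unrecovered ones contribute little.

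Different windows may expose different tensors. We deal with this first.

### 5.1 Selecting one tensor

**Lemma 5.4.** For all $k,m,r,L$ there are $r',L'$ such that for every $s'$ there is $s$ with the following property. Let $T_1,\dots,T_m$ be unknown tensors whose types are subsets of $[k]$. Suppose that at each window of a given $(s,L)$-system, some $T_j$ $r$-fits. Then one can compute with advice an $(s',L')$-system such that a single $T_j$ $r'$-fits at all its windows.

**Proof.** By Ramsey's theorem, choose $M$ such that every coloring of the pairs of $[M]$ with $Lm$ colors has a monochromatic triangle. For $0\le i\le m$ put
$$\rho_i=3^{m-i}r,\qquad t_i=M^{m-i}ms',$$
and let $s=t_0$. A family $\mathcal G$ of tensors on $S$ is an *$i$-cover* of $S$ if there is $S^+\supseteq S$, of size at most $t_i$, with this property: for every window $K\supseteq S^+$, some member of $\mathcal L_K$, restricted to $S$, is within $\rho_i$ of a member of $\mathcal G$. An $i$-cover of $S$ restricts to an $i$-cover of any subset of $S$.

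Call $I\subseteq[m]$ *sufficient* if $\{T_j|_S:j\in I\}$ is an $|I|$-cover of every $S$ with $|S|\le|I|s'$. The set $[m]$ is sufficient and the empty set is not. So there are a sufficient $I$ and $j\in I$ such that $I\setminus\{j\}$ is not sufficient. Let $i=|I|$, and let $B$, of size at most $(i-1)s'$, witness the failure. The advice is $(i,B)$.

Given $S_0$ of size at most $s'$, let $S=S_0\cup B$. Call a tensor $\tau$ on $S$ *needed* if there is a family $\mathcal G$ of fewer than $m$ tensors such that $\mathcal G\cup\{\tau\}$ is an $i$-cover of $S$, but $\mathcal G$ is not an $(i-1)$-cover of $S$. By the choice of $B$, the tensor $T_j|_S$ is needed.

**Claim.** There are no $M$ needed tensors with pairwise distances greater than $2\rho_i$.

Suppose $\tau_1,\dots,\tau_M$ are such tensors, with families $\mathcal G_a$ and sets $S_a^+$. The union of the $S_a^+$ has size at most $t_{i-1}$. So for each $a$ there is a window $K_a$, containing this union, whose list restricted to $S$ is at distance greater than $\rho_{i-1}=3\rho_i$ from $\mathcal G_a$.

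For $a<b$, some member of the restricted list of $K_a$ is within $\rho_i$ of a member of $\{\tau_b\}\cup\mathcal G_b$. Color the pair by the positions of these two members, with $\tau_b$ in the first position. A monochromatic triangle $a<b<c$ gives list members $\ell_a,\ell_b$ and family members $g_b,g_c$ such that each of the pairs
$$(\ell_a,g_b),\quad(\ell_a,g_c),\quad(\ell_b,g_c)$$
is within $\rho_i$. Then $\ell_b$ is within $3\rho_i$ of $g_b$, so $g_b\notin\mathcal G_b$. Hence $g_b$ is in the first position, and therefore so is $g_c$. This puts $\tau_b$ within $2\rho_i$ of $\tau_c$, a contradiction that proves the claim.

The new list for $S_0$ is the restriction of a maximal set of needed tensors with pairwise distances greater than $2\rho_i$. Exhaustive search finds it in polynomial time, since all the sets involved have bounded size. Take $L'=M$ and $r'=2\cdot3^mr$. $\square$

### 5.2 Reducing the error

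**Lemma 5.5.** Let $k\ge2$, and assume Theorem 5.3 for all smaller orders. For every $r$ there is $R_0$ such that for all $L,R'$ there is $s$ with the following property. If an unknown $k$-tensor $E$ of rank at most $R'$ $r$-fits a given $(s,L)$-system, then a tensor within distance $R_0$ of $E$ can be computed with advice.

The point is that $R_0$ does not depend on $R'$.

**Proof.** We maintain a representation $E=\Phi(g_1,\dots,g_m)$. The *generators* $g$ are tensors on $[n]$ whose types $J(g)$ are proper subsets of $[k]$. The formal polynomial $\Phi$ has one variable $y_g$ for each generator, and in each of its monomials the types partition $[k]$. A generator is marked *known* if the algorithm has computed it, and *unknown* otherwise. Initially there are at most $2R'$ generators, all unknown.

Write $\Phi_g=\partial\Phi/\partial y_g$. For $z=(z_1,\dots,z_k)$, let $\Phi_g(z)$ be its value at the vector of generator values $y(z)=(g(z))_g$. Put $c=p^{-2r}$.

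**Claim 1.** There are bounds $\lambda(m)$ and $b(m)$ with the following property. Suppose every nontrivial linear combination of generators of a common type has rank greater than $\lambda(m)$. Then there is a set $B$, of size at most $b(m)$, such that $y(z)$ is within total variation distance $c/8$ of uniform on $\mathbb F^m$. This holds both for uniform $z\in(\mathbb F^B)^k$ and for uniform $z\in(\mathbb F^n)^k$.

*Proof.* Fix $\beta>0$. By Facts 5.1 and 5.2, if $\lambda(m)$ is large, each such combination has bias below $\beta$ on some bounded set and on all its supersets. Let $B$ be the union of these sets.

Now take any nontrivial combination $G$ of all the generators. Let $J$ be a maximal type occurring in it, and let $G_J$ be its part of type $J$. Differencing $G$ once in each variable $z_j$, $j\in J$, leaves only $G_J$. So (1) gives $|\mathbb E\,e(G)|\le\beta^{2^{-k}}$. For $\beta$ small in terms of $m$ and $c$, the claim follows by Fourier inversion. $\square$

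Each step of the procedure falls into one of three cases. The advice specifies the case and the bounded data describing it.

**Case 1: the hypothesis of Claim 1 fails.** Some nontrivial combination of generators of one type is a sum of at most $\lambda(m)$ products. Solve for one of these generators and substitute for it in $\Phi$. Add the factors of the products as unknown generators. They have smaller order.

In the other two cases, take $B$ from Claim 1. The advice includes $B$, $\Phi$ and the restrictions of all generators to $B$. Call a nontrivial combination of *unknown* generators of a common type a *target*. There are at most $p^m$ targets.

Let $z\in(\mathbb F^B)^k$ and $\emptyset\ne J\subsetneq[k]$. For a tensor $G$ whose type contains $J$, let $G[z,J]$ be the tensor of type $J$ obtained by substituting $z_j$ for each variable outside $J$. Then
$$E[z,J]\ \text{ is within distance }2^m\text{ of }\sum_{g:\,J(g)\supseteq J}\Phi_g(z)\,g[z,J].\tag{2}$$
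Indeed, the sum accounts exactly for the monomials that have a factor whose type contains $J$. Any other monomial has at least two factors meeting $J$, so after substitution it has rank at most $1$. There are at most $2^m$ monomials.

Define a new system whose list $\mathcal L'_K$ consists of the restrictions to $K$ of the tensors
$$D[z,J]-\sum_{g\text{ known}:\,J(g)\supseteq J}\Phi_g(z)\,g[z,J],\tag{3}$$
for all $k$-tensors $D\in\mathcal L_{K\cup B}$ and all $z,J$ as above. The algorithm can compute these lists, and their size is at most $L2^kp^{kb(m)}$.

We choose the window size $s''$ of the new system as follows. Apply Lemma 5.4 with this list size, the targets, and radius $r+2^m$, to get $r'$ and $L'$. Let $s'$ be the window size that Theorem 5.3 requires for $r',L'$ in all orders below $k$. Let $s''$ be the size that Lemma 5.4 then requires. It is bounded in terms of $m$, and we need $s\ge s''+b(m)$.

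**Case 2: at every window of the new system, some target $(r+2^m)$-fits.** By Lemma 5.4 and the induction hypothesis, we can compute with advice a tensor $t$ whose distance from some target is bounded in terms of $m$. Add $t$ as a known generator. Solve for one unknown generator of that target, and substitute for it in $\Phi$. Add the factors of the low rank difference as unknown generators. They have smaller order.

**Case 3: at some window $K$ of the new system, no target $(r+2^m)$-fits.** Stop, and output the tensor $E'$ obtained from $\Phi$ by replacing every unknown generator with $0$.

We first check termination. Let $w_j$ count the generators of order $j$, with the unknown ones counted twice. Cases 1 and 2 lower $(w_{k-1},\dots,w_1)$ lexicographically, and increase $m$ by an amount bounded in terms of $m$. The possible sequences of these vectors form a finitely branching tree with no infinite path. By König's lemma, the number of steps and all values of $m$ are bounded. These bounds do not depend on $s$, so we can choose $s$ large enough for every step. The total advice is $O(\log n)$ bits.

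It remains to bound the distance from $E$ to $E'$ in Case 3.

**Claim 2.** For uniform $y\in\mathbb F^m$, with probability at least $7c/8$ we have $\Phi_u(y)=0$ for every unknown $u$.

*Proof.* Choose $D\in\mathcal L_{K\cup B}$ with
$$E|_{K\cup B}-D=\sum_{l\le r}A_lA'_l .$$
Let $Z$ be the set of $z\in(\mathbb F^B)^k$ at which all $2r$ factors vanish. Reveal $z_1,\dots,z_k$ in order. Each factor imposes one homogeneous linear condition on its last variable, so $Z$ has density at least $c$.

For $z\in Z$ and $\emptyset\ne J\subsetneq[k]$, the tensor $(E|_{K\cup B}-D)[z,J]$ has rank at most $r$. To see this, consider one term $A_lA'_l$. If both types meet $J$, it remains a product. Otherwise one factor is fully evaluated at $z$, and it vanishes.

Suppose that $z\in Z$ and $\Phi_u(z)\ne0$ for some unknown $u$. Choose such a $u$ with maximal type $J$. By (2) and the previous paragraph, the list member (3) given by $D,z,J$ is within $r+2^m$ of the restriction to $K$ of
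$$\sum_{u'\text{ unknown}:\,J(u')=J}\Phi_{u'}(z)\,u'.$$
This is a target, which contradicts the choice of $K$. So all the $\Phi_u$ vanish on $Z$, and Claim 1 completes the proof. $\square$

We now remove the unknown generators in $k$ stages. Let $\Phi^{j}$ be $\Phi$ with $y_u=0$ for all unknown $u$ satisfying $\min J(u)\le j$. Let $\pi_j$ be the probability, for uniform $y$, that $\Phi^j_u(y)=0$ for all unknown $u$ with $\min J(u)>j$. By Claim 2, $\pi_0\ge7c/8$.

Moreover, $\pi_j\ge\pi_{j-1}$. Indeed, if $\min J(u)>j$, then $\Phi_u^{j-1}$ is homogeneous linear in the variables whose type contains $j$. Once the other variables are fixed, the common zeros of these polynomials form a subspace. Its relative density cannot decrease when some of its variables are set to zero.

Each monomial has exactly one variable whose type contains $j$, so
$$\Phi^{j-1}-\Phi^j=\sum_{u\text{ unknown}:\,\min J(u)=j}y_u\,\Phi_u^{j-1}.$$
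The coefficients $\Phi^{j-1}_u$ do not involve the variables $y_u$ in this sum. Averaging over these variables shows that $\mathbb E_y\,e(\Phi^{j-1}-\Phi^j)$ is the probability that all the coefficients vanish. This is at least $\pi_{j-1}\ge7c/8$.

By Claim 1, the $k$-tensor $(\Phi^{j-1}-\Phi^j)(g_1,\dots,g_m)$ therefore has bias at least $7c/8-c/4\ge c/2$. By Fact 5.1, its rank is bounded in terms of $p,k,r$ alone. The sum of these $k$ tensors is $E-E'$, which proves the lemma. $\square$

### 5.3 An algorithm

**Proof** (of Theorem 5.3). We use induction on $k$.

For $k=1$, fitting means exact membership in the lists. Take $s=(L+1)^2$. Any $L+1$ distinct linear forms remain distinct on some window. So at most $L$ forms on $[i]$ fit at all the windows inside $[i]$. We enumerate them one coordinate at a time, as in Theorem 4.1.

Let $k\ge2$. Take $R_0$ from Lemma 5.5, and put $r_1=r+R_0$. Let $s_1,R_1$ be given by Fact 5.2 for rank $2r_1$, and put $R=R_0+R_1$. Finally, choose $s\ge(L+1)^2s_1$ large enough for Lemma 5.5 with $R'=R+k$.

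Call two tensors *separated* if their restrictions to some set of size at most $s_1$ are at distance greater than $2r_1$. This can be tested in polynomial time. Tensors that are not separated are within distance $R_1$.

> **Algorithm 1.** Start with $\mathcal T_0=\{0\}$. For $i=1,\dots,n$:
>
> 1. Extend each $T'\in\mathcal T_{i-1}$ to $[i]$ by zeros.
> 2. For each such $T'$, run Lemma 5.5 on the system $(\mathcal L_K-T'|_K)_{K\subseteq[i]}$ with every advice string. Each output $E'$ gives a candidate $T'+E'$.
> 3. Discard the candidates that fail to $r_1$-fit at some window inside $[i]$.
> 4. Let $\mathcal T_i$ be a maximal pairwise separated set of the remaining candidates.
>
> Return $\mathcal T_n$.

First, $|\mathcal T_i|\le L$. Otherwise, take $L+1$ of its members, and let $K$ be the union of the sets that separate them. Two of them are within $r_1$ of the same member of $\mathcal L_K$, which is a contradiction. Hence the algorithm runs in polynomial time.

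Now let $T$ $r$-fit the system. Suppose that some $T'\in\mathcal T_{i-1}$ is within $R$ of $T|_{[i-1]}$. The entries involving coordinate $i$ form a tensor of rank at most $k$, so $T|_{[i]}-T'$ has rank at most $R+k$. Step 2 therefore produces a candidate within $R_0$ of $T|_{[i]}$. This candidate survives Step 3, and it is within $R_1$ of a member of $\mathcal T_i$. That member is within $R$ of $T|_{[i]}$. The theorem follows by induction on $i$. $\square$

## 6 Learning Polynomials

Let $\mathcal P$ be one of the following linear spaces of polynomials on $\mathbb F_p^n$:

- (a) all polynomials of degree at most $d$, where $d<p$;
- (b) all polynomials of degree at most $2$, where $p=2$;
- (c) all polynomials that are affine in each block of a given partition of the variables into $d$ blocks, where $p$ and $d$ are arbitrary.

**Theorem 6.1.** For all $p,d$ and $\epsilon,\zeta>0$ there are $q$, $\delta>0$ and a polynomial time algorithm with the following guarantee. Let $f:\mathbb F^n\to\mathbb C$, with $|f|\le1$, have correlation at least $\epsilon$ with some member of $\mathcal P$. Given $q$-local access to $f$, the algorithm draws $O(\log n)$ examples. With probability at least $1-\zeta$, it returns a member of $\mathcal P$ whose correlation with $f$ is at least $\delta$.

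**Proof.** We start with (a), using induction on $d$. For $d=0$ we return $0$.

Let $P$ have correlation at least $\epsilon$ with $f$. Its $d$-fold additive derivative, in directions $h=(h_1,\dots,h_d)$, is a $d$-tensor $T(h)$. The polynomial $P(x)-T(x,\dots,x)/d!$ has degree less than $d$. Let
$$\varphi(h)=\mathbb E_x\,\Delta_{h_1}\cdots\Delta_{h_d}f(x),\qquad\theta=\epsilon^{2^d}/2.$$
Applying (1) to $f\cdot e(-P)$ gives, for every $K\subseteq[n]$,
$$\mathbb E_{h\in(\mathbb F^K)^d}\ \varphi(h)\,e(-T(h))\ \ge\ 2\theta.\tag{4}$$

Let $s$ be a constant, to be chosen below. There are polynomially many tuples $h$ supported on at most $s$ coordinates. Using $O(\log n)$ examples and $s$-local queries, we estimate all their values $\varphi(h)$ to within $\theta$. Denote the empirical means by $\tilde\varphi(h)$, so that $|\tilde\varphi|\le1$.

Call a $d$-tensor $\tau$ on $K$ *heavy* if $|\mathbb E\,\tilde\varphi\,e(-\tau)|\ge\theta$. Let $\mathcal L_K$ be a maximal set of heavy tensors whose pairwise differences have bias at most $\theta^2/2$, and let $M$ be its size. For suitable complex numbers $\omega_\tau$ of modulus $1$,
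$$M\theta\le\Big\|\sum_{\tau\in\mathcal L_K}\omega_\tau e(\tau)\Big\|_2\le\sqrt{M+M^2\theta^2/2}.$$
Hence $M\le L:=\lceil2/\theta^2\rceil$.

By (4), $T|_K$ is heavy. So it differs from some member of $\mathcal L_K$ by a tensor of bias greater than $\theta^2/2$. By Fact 5.1, $T$ $r$-fits the system for some $r=r(p,d,\epsilon)$.

Neither $r$ nor $L$ depends on $s$, so we may take $s$ from Theorem 5.3. We obtain at most $L$ tensors, one of which, $T'$, is within a bounded distance $R$ of $T$. Put $P'(x)=T'(x,\dots,x)/d!$. Then
$$P-P'=\sum_{l\le R}A_lA'_l+C,\tag{5}$$
where all of $A_l,A'_l,C$ have degree less than $d$.

Expand $e(\sum_la_la'_l)$ in the characters of $\mathbb F^{2R}$. This writes $e(P-P')$ as a combination of $p^{2R}$ phases of degree less than $d$, with coefficients of modulus at most $1$. Hence $f\cdot e(-P')$ has correlation at least $\epsilon p^{-2R}$ with a polynomial of degree less than $d$.

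We have local access to $f\cdot e(-P')$. So we can apply the induction hypothesis to each of the at most $L$ choices of $P'$, and add $P'$ to the result. Finally, we use fresh examples to select the best candidate. There are boundedly many stages, so their failure probabilities can be made to sum to at most $\zeta$.

For (b), only the construction of $P'$ changes. Here $T$ is an alternating bilinear form, so $T'+T'^{\top}$ has rank at most $2R$. On its kernel, $T'$ is symmetric and $x\mapsto T'(x,x)$ is linear. We can therefore compute a subspace of codimension at most $2R+1$ on which $T'$ is alternating.

Let $\Pi$ be a projection onto this subspace. The form $T''(x,y)=T'(\Pi x,\Pi y)$ is alternating, and it is within $5R+2$ of $T$. Put $P'=\sum_{i<j}T''_{ij}x_ix_j$. The second derivative of $P-P'$ is $T-T''$, which has bounded rank. The normal form of quadratics now gives (5), with boundedly many affine factors. The remaining linear case is covered by (a).

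For (c), let $\Pi_j$ be the projection onto block $j$. A member of $\mathcal P$ is a constant plus a sum of terms $T_J\big((\Pi_jx)_{j\in J}\big)$, where $T_J$ is a tensor of type $J\subseteq[d]$. We use induction on a downward closed family of allowed types.

Let $J$ be a maximal allowed type. Differencing in the directions $\Pi_jh_j$, $j\in J$, leaves only the tensor $T(h)=T_J\big((\Pi_jh_j)_{j\in J}\big)$. Inequality (1) applies to these directions too, so the argument above finds $T'$ within bounded distance of $T$. Put $P'(x)=T'\big((\Pi_jx)_{j\in J}\big)$. Then (5) holds with $A_l,A'_l,C$ using only allowed types other than $J$, and the induction continues. $\square$

**Corollary 6.2.** Fix $p,d,t$ and $\epsilon>0$. Consider the class of all functions $\Gamma(P_1,\dots,P_t)$, where $P_i\in\mathcal P$ and $\Gamma:\mathbb F^t\to\{\pm1\}$. It is agnostically learnable to accuracy $\epsilon$ in polynomial time with $O(1)$-local queries.

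**Proof.** Each function $h$ in the class is a combination of phases $e(P)$, $P\in\mathcal P$, whose coefficients have total modulus at most $W=p^t$. Let $\eta=\epsilon/W$. Let $\delta$ be given by Theorem 6.1 for correlation $\eta/2$, and note from its proof that $\delta$ does not depend on $\zeta$. Put $\gamma=\min(\delta,\eta)/2$.

We maintain an explicit function $g:\mathbb F^n\to[-1,1]$, initially $0$. In each round, run Theorem 6.1 on $(h^\star-g)/2$ to get a polynomial $P'$. Then estimate $\mathbb E[(h^\star-g)\psi]$ to within $\gamma/2$ for each of
$$\psi\in\{\pm\operatorname{Re}e(P'),\ \pm\operatorname{Im}e(P'),\ \pm\operatorname{sign}g\}.$$
If some estimate is at least $3\gamma/2$, replace $g$ with $g+\gamma\psi$, clipped to $[-1,1]$. This lowers $\mathbb E(h^\star-g)^2$ by at least $\gamma^2$. So there are boundedly many rounds, and we can make all of them succeed with probability $3/4$.

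When no update is made, all six expectations are below $2\gamma$. It follows that $h^\star-g$ has correlation below $\eta$ with every member of $\mathcal P$, and that $|\mathbb E[(h^\star-g)\operatorname{sign}g]|\le\eta$. Hence, for every $h$ in the class,
$$\mathbb E[h^\star\operatorname{sign}g]\ \ge\ \mathbb E|g|-\eta\ \ge\ \mathbb E[gh]-\eta\ \ge\ \mathbb E[h^\star h]-(W+1)\eta .$$
The error of $\operatorname{sign}g$ thus exceeds that of $h$ by at most $(W+1)\eta/2\le\epsilon$. $\square$

We remark that for $d<p$, a function with large Gowers $U^{d+1}$ norm correlates with a polynomial of degree at most $d$ [23]. Theorem 6.1 makes this inverse theorem algorithmic in every such degree.

## 7 Conclusion and Future Work

Under the uniform distribution, correlation with a polynomial leaves a trace on every small set of coordinates. Each trace is ambiguous up to low rank, and the ambiguities need not agree, but the traces can still be assembled efficiently. As a result, constant radius is enough for tasks that had seemed to require queries far from the data.

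The main case left open is general polynomials of degree $d\ge p$, and in particular of degree at least $3$ on the boolean cube. Theorem 5.3 holds in every characteristic. What is missing is a way to turn the recovered tensor into a (possibly non-classical) polynomial without dividing by $d!$. It would also be interesting to obtain reasonable constants, and to decide whether the radius can be made independent of $\epsilon$ in every degree, as it is for parities.

## References

[1] P. Awasthi, V. Feldman, V. Kanade. Learning using local membership queries. COLT, 2013.

[2] G. Bary-Weisberg, A. Daniely, S. Shalev-Shwartz. Distribution free learning with local queries. ALT, 2020. arXiv:1603.03714.

[3] R. Beigel, M. Kummer, F. Stephan. Approximable sets. Information and Computation, 1995.

[4] A. Bhattacharyya, P. Hatami, M. Tulsiani. Algorithmic regularity for polynomials and applications. SODA, 2015.

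[5] A. Bhowmick, S. Lovett. Bias vs structure of polynomials in large fields, and applications in effective algebraic geometry and coding theory. Preprint, 2015.

[6] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.

[7] J. Briët, D. Castro-Silva. A near-optimal quadratic Goldreich–Levin algorithm. Preprint, 2025.

[8] V. Feldman. On the power of membership queries in agnostic learning. JMLR, 2009.

[9] V. Feldman. Distribution-specific agnostic boosting. ICS, 2010.

[10] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. New results for learning noisy parities and halfspaces. FOCS, 2006.

[11] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[12] O. Goldreich, R. Rubinfeld, M. Sudan. Learning polynomials with queries: the highly noisy case. SIAM J. Discrete Math., 2000.

[13] P. Gopalan, A. Klivans, D. Zuckerman. List-decoding Reed–Muller codes over small fields. STOC, 2008.

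[14] B. Green, T. Tao. The distribution of polynomials over finite fields, with applications to the Gowers norms. Contributions to Discrete Mathematics, 2009.

[15] J. Jackson, K. Wimmer. New results for random walk learning. COLT, 2009.

[16] O. Janzer. Polynomial bound for the partition rank vs the analytic rank of tensors. Discrete Analysis, 2020.

[17] A. Kalai, V. Kanade. Potential-based agnostic boosting. NIPS, 2009.

[18] T. Karam. High-rank subtensors of high-rank tensors. arXiv:2207.08030, 2022.

[19] D. Kim, A. Li, J. Tidor. Cubic Goldreich–Levin. SODA, 2023.

[20] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Computing, 1993.

[21] L. Milićević. Polynomial bound for partition rank in terms of analytic rank. GAFA, 2019.

[22] B. Reed, K. Smith, A. Vetta. Finding odd cycle transversals. Operations Research Letters, 2004.

[23] T. Tao, T. Ziegler. The inverse conjecture for the Gowers norm over finite fields via the correspondence principle. Analysis & PDE, 2010.

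[24] M. Tulsiani, J. Wolf. Quadratic Goldreich–Levin theorems. FOCS, 2011.
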